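# Smooth Interpolation Can Trade Parameters for Computational Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal law of robustness of Bubeck and Sellke says that a model with $p$ parameters that fits $n$ noisy samples from an isoperimetric distribution on $\mathbb R^d$ has Lipschitz constant at least about $\sqrt{nd/p}$. Smooth interpolation therefore needs about $nd$ parameters. The law shows that a small model is steep somewhere, but not that an attacker can find the place. We ask whether the factor $d$ is still needed against polynomial-time attackers who know the training set and can query the model.

We settle this question for data produced by efficient Lipschitz generators from Gaussian noise: the law can be evaded if and only if one-way functions exist. Given one-way functions and any $\eta>0$, we construct such a distribution and an efficient learner that interpolates with $nd^{\eta}$ bits, for which no efficient attacker can exhibit a slope above $d^{\eta}$. A true Lipschitz constant of $d^\eta$ would require $\Omega(nd^{1-2\eta})$ bits. Conversely, without one-way functions, an efficient attacker finds the slope promised by the law up to a factor $O(\sqrt{\log d})$, in infinitely many dimensions. On Gaussian data the attack needs no assumption.

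## 1 Introduction

Fitting $n$ labels takes about $n$ parameters, yet robust models appear to need many more. Bubeck and Sellke (2021), following a conjecture of Bubeck, Li and Nagaraj (2021), gave a general explanation. Suppose the data is *isoperimetric*, meaning that Lipschitz functions concentrate on it as they do on the sphere. Then any model with $p$ bits that fits the data below the noise level has Lipschitz constant $\Omega(\sqrt{nd/p})$, whatever its architecture or training method.

**Does a steep model have to be a vulnerable one?** The Lipschitz constant is a supremum over all pairs of inputs, so it describes an attacker with unlimited time. Garg, Jha, Mahloujifar and Mahmoody (2020) showed that a time limit can matter. They attach to every instance a fresh verification key and a short signature. Adversarial examples still exist, but producing one means forging a signature.

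**Can hardness take the place of parameters?** Motivated by the law, Garg, Jha, Mahloujifar, Mahmoody and Wang (2022) asked whether robust models can be smaller when the attacker is efficient. They gave a task in the Hamming metric where this happens. Its instances, however, contain error-correcting encodings of random strings, so the support splits into far-apart pieces. The distribution is not isoperimetric, and the law does not apply to it. This leaves the question open for the law itself.

> *On distributions to which the law of robustness applies, are $nd$ parameters necessary against polynomial-time attackers?*

We study the question through a game. The attacker receives the training set and oracle access to the trained model $f$. It wins if it finds $z,z'$ with $|f(z)-f(z')|>L\|z-z'\|$. The data comes from a *smooth source*, which is a public, efficient Lipschitz map applied to Gaussian noise. Such generators were used to model data by Fawzi, Fawzi and Fawzi (2018), and the law applies to all of them.

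### 1.1 Our Results

**From computational hardness to small smooth models.** Assume one-way functions exist and fix $\eta>0$. We construct a smooth source and an efficient learner that interpolates with $nd^\eta$ bits, such that efficient attackers win with negligible probability at $L=d^\eta$ (Theorem 7). By the law, the true Lipschitz constant of these models is $\Omega(d^{(1-\eta)/2})$. With subexponentially secure one-way functions, both factors $d^\eta$ become $\operatorname{polylog}(d)$.

Distances are Euclidean, and the source has no secret key or trusted setup. The model outputs a real number on every input and may not abstain.

**From small smooth models back to one-way functions.** Suppose one-way functions do not exist. Then on every smooth source, every learner that fits below the noise level loses the game at
$$L=\Omega\Big(\sqrt{\tfrac{nd}{(p+n)\log d}}\Big)$$
for infinitely many $d$ (Theorem 12). Our assumption is therefore necessary as well as sufficient (Corollary 13).

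**What about Gaussian data?** There the attack works unconditionally, for all large $d$. So two distributions with the same isoperimetric constant, which the law treats alike, can differ by a factor of almost $d$ in the model size they require against efficient attackers.

**What do the results not say?** Our source is designed for the purpose, and we make no claim about images or other natural data. As in the game of Garg et al. (2020), the attacker queries the model but does not read its parameters. Our construction needs this restriction, and our attack works under it.

**Other related work.** The law has been extended to other distributions (Wu, Huang and Zhang, 2022; Peter, 2026), to classifiers (von Berg et al., 2026), and to two-layer networks with unbounded weights (Shmalo, 2026). These results do not restrict the attacker's running time.

Etesami, Mahloujifar and Mahmoody (2020) and Beigi et al. (2025) give algorithms that move most points a short distance into a set of large measure. The latter work covers the Gaussian measure in Euclidean distance, and bounds the fraction of failures by Markov's inequality. Our attack must survive a union bound over all models, so it needs an exponentially small fraction of failures. Lemma 14 provides this.

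#### 1.1.1 Techniques

*A first attempt.* The usual smooth interpolator puts a bump around each training point, at a cost of $d$ numbers per bump. To save space, cut the input into blocks and store only a few secretly chosen blocks of each training point, as in bit sampling (Indyk and Motwani, 1998). The model outputs the label of the training point with which most of the stored blocks agree.

This is easy to attack. Replace the blocks of a training point one at a time by those of another sample, and wait for the output to jump.

*The construction.* We use the idea of Garg et al. (2020) to make such splicing visible. Their encoded key would destroy isoperimetry, so we give *every block* its own fresh key pair. The blocks sit on an expander, and each signs the verification keys of its neighbors. Changing one key affects only a constant number of blocks, which lets us generate the data by a Lipschitz map.

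An efficient attacker cannot make a training key sign a new neighbor. Hence an input in which most signatures verify contains either almost all of a training point's keys or few of them. This use of expansion to turn local agreement into global agreement is familiar from Papadimitriou and Yannakakis (1991). A small sample of blocks distinguishes the two cases.

Finally, we multiply the output by a public Lipschitz score that falls to zero once a tenth of the signatures fail. The secret sample then influences the output only where its answer is not in doubt.

*The attack.* Without one-way functions, the attacker can invert the generator and work in Gaussian space. There it runs a random walk that only moves down an estimated potential. The potential solves a Poisson equation, as in Stein's method and the flow of Moser (1965). This makes the probability of not yet having reached the target decay exponentially. Because the potential is bounded, the walk cannot travel far.

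## 2 Defining Computationally Smooth Interpolation

**Notation.** Norms are Euclidean, $\Gamma_k$ is the standard Gaussian measure on $\mathbb R^k$, and $a_+=\max(a,0)$. Bits are written as $\pm1$. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}0=1$.

Asymptotics are in $d$. The sample size $n$ and model size $p$ are at most polynomial in $d$, and $n\to\infty$. An *efficient* attacker is a family of randomized circuits of polynomial size. One-way functions are meant to be secure against such circuits.

For $g\in\mathbb R^k$, let $\bar g$ be the center of the cell containing $g$ in the grid $2^{-d}\mathbb Z^k$. The vector $\bar g$ has no zero coordinate. If $g\sim\Gamma_k$, the signs of $\bar g$ are uniform and independent of its magnitudes.

**Definition 1 (Smooth source).** A smooth source is a family of $d^{-1/2}$-Lipschitz maps $\Phi:\mathbb R^k\to\mathbb R^d$, with $k\le\operatorname{poly}(d)$, that take rational inputs to rational outputs in polynomial time. A sample is $\Phi(\bar g)$ for $g\sim\Gamma_k$. The *Gaussian source* is $\Phi(g)=g/\lceil\sqrt d\,\rceil$, with $k=d$.

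Rounding serves only to give samples a finite description. By Gaussian concentration, every $L$-Lipschitz $f$ satisfies
$$\Pr\big[\,|f(\Phi(g))-\mathbb E f(\Phi(g))|\ge t\,\big]\le 2e^{-dt^2/(2L^2)}.$$
This is the property that Bubeck and Sellke call $1$-isoperimetry.

A *$p$-bit learner* has a fixed family of models $f_w:\mathbb R^d\to[-1,1]$, indexed by $w\in\{\pm1\}^p$. It selects $w$ from the training set, possibly at random. Model values at rational inputs are rationals of polynomial length.

**Definition 2 (Smoothness game).** Fix a source, a learner and a number $L$.

1. The challenger draws independent samples $x^1,\dots,x^n$ and independent uniform labels $y^1,\dots,y^n\in\{\pm1\}$. It runs the learner and obtains a model $f$.
2. The attacker receives the labeled samples and oracle access to $f$.
3. The attacker outputs $z,z'\in\mathbb Q^d$. It wins if $|f(z)-f(z')|>L\|z-z'\|$.

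**Definition 3 (Computationally Lipschitz learners).** A learner is *computationally $L$-Lipschitz* if every efficient attacker wins with negligible probability. It *interpolates* if $f(x^t)=y^t$ for all $t$, except with negligible probability. It *$\varepsilon$-fits* if $\frac1n\sum_t(f(x^t)-y^t)^2\le1-\varepsilon$ with probability $1-o(1)$.

**Why give the attacker the training set?** Otherwise a model made of narrow spikes at the training points could pass the test, because nobody could locate them. Under our definition, a computationally $L$-Lipschitz interpolator also resists adversarial examples. No efficient attacker can change its sign at a training point by a perturbation of norm less than $1/L$.

We compare against the finite-class form of the law, stated here for uniform labels.

**Theorem 4 (Bubeck and Sellke, 2021).** *Draw $n$ independent samples from a $1$-isoperimetric distribution, with independent uniform $\pm1$ labels. Let $\mathcal F$ be a finite class of $L$-Lipschitz functions. The probability that some $f\in\mathcal F$ has mean squared training error at most $1-\varepsilon$ is at most*
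$$4e^{-n\varepsilon^2/512}+2|\mathcal F|\,e^{-\varepsilon^2nd/(10^4L^2)}.$$

Take $\varepsilon=1/2$ and $L=\frac1{200}\sqrt{nd/p}$, and let $\mathcal F$ consist of those $f_w$ that are $L$-Lipschitz. Rounding changes their values on the samples by an exponentially small amount. So on any smooth source, an interpolating learner with $p\ge n$ bits satisfies
$$\operatorname{Lip}(f)\ge\tfrac1{200}\sqrt{nd/p}\quad\text{with probability }1-o(1).\tag{1}$$

## 3 From Computational Hardness to Small Smooth Models

We first need a Lipschitz way to evaluate discrete functions, such as signing and verification. For a real vector $u$ and $\tau>0$, define
$$\langle u\rangle_\tau=\min\big(1,\ \min_q|u_q|/\tau\big).$$

**Lemma 5.** *For any function $\varphi$ from sign vectors to $[-1,1]$, the map $u\mapsto\varphi(\operatorname{sgn}u)\langle u\rangle_\tau$ is $1/\tau$-Lipschitz. Moreover, if $\operatorname{sgn}u_q\ne\operatorname{sgn}u'_q$, then $\langle u\rangle_\tau+\langle u'\rangle_\tau\le|u_q-u'_q|/\tau$.*

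*Proof.* The second statement holds because $|u_q|+|u'_q|=|u_q-u'_q|$. It implies the Lipschitz bound for pairs with different sign vectors. For pairs with equal sign vectors, use that $\langle\cdot\rangle_\tau$ is $1/\tau$-Lipschitz. ∎

We use the one-time signatures and the $\Delta$-regular expanders of Appendix A, where $\Delta$ is a constant.

**Construction 6 (Signatures along an expander).** Let $\lambda=\lceil d^\kappa\rceil$ for a small constant $\kappa>0$. Let $\ell=\operatorname{poly}(\lambda)$ be the total length of a verification key and a signature on a list of $\Delta$ verification keys. Let $m$ be the largest square with $m\ell\le d/2$, so that $m\ge d/(8\ell)$.

Take the expander on $[m]$, and let $\mathcal N_i$ consist of $i$ and its neighbors. Put
$$D=\Delta+1,\qquad \tau=\frac1{40D^2\lambda},\qquad \alpha=\frac{\tau}{\lceil\sqrt{D\ell d}\,\rceil}.$$
Each $\mathcal N_i$ has at most $D$ elements, and each vertex lies in at most $D$ of these sets. Write $z\in\mathbb R^d$ as blocks $z_1,\dots,z_m\in\mathbb R^\ell$ and a remainder $z_0$.

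1. **Source.** The input $g$ consists of $g_1,\dots,g_m\in\mathbb R^\lambda$ and $g_0\in\mathbb R^{d-m\ell}$. Let $(\mathsf{sk}_i,\mathsf{vk}_i)=\mathsf{KGen}(\operatorname{sgn}g_i)$. Let $M_i$ list the verification keys of the neighbors of $i$, in a fixed order. Define
$$\Phi(g)_i=\alpha\,\langle g_{\mathcal N_i}\rangle_\tau\cdot\big(\mathsf{vk}_i,\ \mathsf{Sign}(\mathsf{sk}_i,M_i)\big),\qquad \Phi(g)_0=g_0/\lceil\sqrt d\,\rceil.$$
The remainder only serves to give samples norm $\Theta(1)$.

2. **Score.** For any $z$, parse $\operatorname{sgn}z_i$ as a key $\mathsf{vk}_i(z)$ and a signature $\sigma_i(z)$. Form $M_i(z)$ from these keys. Call $i$ *valid* in $z$ if $\mathsf{Verify}(\mathsf{vk}_i(z),M_i(z),\sigma_i(z))$ accepts. Define
$$v_i(z)=\mathbf 1[i\text{ is valid in }z]\cdot\langle z_{\mathcal N_i}\rangle_\alpha,\qquad \psi(z)=\min\Big(1,\Big(\frac{20}m\sum_i v_i(z)-18\Big)_+\Big).$$

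3. **Learner.** Draw independent uniform positions $i_1,\dots,i_\lambda\in[m]$. Store them, the labels, and the keys $\mathsf{vk}_{i_j}(x^t)$ for all $j$ and $t$.

4. **Model.** Let $\mathcal T_t(z)=\{i:\mathsf{vk}_i(z)=\mathsf{vk}_i(x^t)\}$. Find the least $t$ such that $i_j\in\mathcal T_t(z)$ for more than half of the indices $j$, and output $f(z)=\psi(z)y^t$. If there is no such $t$, output $0$.

**Theorem 7.** *Assume one-way functions exist, and let $\eta>0$. For small enough $\kappa$, Construction 6 gives a smooth source and a polynomial-time learner that uses at most $nd^\eta$ bits, interpolates, and is computationally $d^\eta$-Lipschitz. Its models can be evaluated in polynomial time.*

By (1), any interpolating learner of this size has true Lipschitz constant $\Omega(d^{(1-\eta)/2})$ on this source. The models also fall under the version of the law for real parameters. By Lemma 5, $w\mapsto f_{\operatorname{sgn}w}\langle w\rangle_1$ extends them to a family with a $1$-Lipschitz parametrization over $[-1,1]^p$.

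*Proof (of Theorem 7).* The running times are clear, and the learner stores $O(n\lambda\ell)$ bits. Define
$$L_0=\frac{20\sqrt D}{\alpha\sqrt m}=O(\lambda\ell).$$
Choose $\kappa$ so that $\lambda\ell=o(d^{\min(\eta,1/2)})$. It remains to check the source, interpolation, and security at $L=L_0$.

**Claim 8.** *The map $\Phi$ is a smooth source, and $\psi$ is $L_0$-Lipschitz.*

*Proof.* By Lemma 5, each of the $\ell$ coordinates of $\Phi(g)_i$ is an $(\alpha/\tau)$-Lipschitz function of $g_{\mathcal N_i}$. Hence
$$\sum_{i=1}^m\|\Phi(g)_i-\Phi(g')_i\|^2\le\frac{\ell D\alpha^2}{\tau^2}\sum_{j=1}^m\|g_j-g'_j\|^2\le\frac1d\sum_{j=1}^m\|g_j-g'_j\|^2.$$
The remainder satisfies the same bound in $g_0$. Also, $\Phi$ uses only rational arithmetic and the signature algorithms.

Similarly, $v_i$ is a $1/\alpha$-Lipschitz function of $z_{\mathcal N_i}$. By Cauchy–Schwarz, $\sum_i|v_i(z)-v_i(z')|\le\sqrt{mD}\,\|z-z'\|/\alpha$. Multiplying by $20/m$ gives the bound for $\psi$. ∎

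**Claim 9.** *The learner interpolates.*

*Proof.* For a sample $x=\Phi(\bar g)$, call a vertex $j$ *weak* if some coordinate of $\bar g_j$ has magnitude below $\tau$. Vertices are weak independently, each with probability at most $\lambda\tau=1/(40D^2)$. By Hoeffding's inequality, at most $m/(20D^2)$ are weak, except with probability $e^{-\Omega(m)}$. In that case, at most $m/20$ vertices are within distance two of a weak vertex.

For every other $i$, all entries of $x_{\mathcal N_i}$ equal $\pm\alpha$, and $i$ is valid by completeness. Thus $v_i(x)=1$ for at least $0.95m$ vertices, and $\psi(x)=1$.

Two independent verification keys coincide with negligible probability, since otherwise a forger could succeed by generating its own key pair. So, except with negligible probability, $\mathcal T_{t'}(x^t)$ is empty for all $t'\ne t$. As $\mathcal T_t(x^t)=[m]$, we get $f(x^t)=y^t$ for all $t$. ∎

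For security, we compare $f$ with an ideal model $f^*$ that stores all the keys. The *owner* of $z$ is the least $t$ with $|\mathcal T_t(z)|>m/2$. Set $f^*(z)=\psi(z)y^t$ if $z$ has owner $t$, and $f^*(z)=0$ if it has none.

Say that $z$ has a *forgery at $(t,i)$* if $i\in\mathcal T_t(z)$, the vertex $i$ is valid in $z$, and $M_i(z)\ne M_i(x^t)$. Call $z$ *clean* if it has no forgery.

**Claim 10.** *(a) If $z$ is clean and $\psi(z)>0$, then for every $t$, either $|\mathcal T_t(z)|<0.2m$ or $|\mathcal T_t(z)|>0.9m$.*

*(b) If $z$ and $z'$ are clean, then $|f^*(z)-f^*(z')|\le L_0\|z-z'\|$.*

*Proof.* (a) The condition $\psi(z)>0$ means that
$$\sum_i(1-v_i(z))<m/10.\tag{2}$$
In particular, fewer than $m/10$ vertices are invalid. Suppose $0.2m\le|\mathcal T_t(z)|\le0.9m$. Then $\mathcal T_t(z)$ has at least $m/10$ valid vertices, and its complement has at least $m/10$ vertices. By expansion, some valid $i\in\mathcal T_t(z)$ has a neighbor outside $\mathcal T_t(z)$. This is a forgery at $(t,i)$.

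(b) Suppose one of the two scores is zero, or the points have the same owner, or neither has an owner. Then $|f^*(z)-f^*(z')|\le|\psi(z)-\psi(z')|$, and Claim 8 applies.

Otherwise, after possibly swapping the points, part (a) gives a $t$ with $|\mathcal T_t(z)|>0.9m$ and $|\mathcal T_t(z')|<0.2m$. The keys of $z$ and $z'$ then differ on a set $I$ of more than $0.7m$ vertices. For $i\in I$, Lemma 5 gives $v_i(z)+v_i(z')\le\|z_i-z'_i\|/\alpha$. Using (2) for both points,
$$1.2m\le\sum_{i\in I}\big(v_i(z)+v_i(z')\big)\le\frac{\sqrt m}{\alpha}\|z-z'\|.$$
Therefore $L_0\|z-z'\|\ge2\ge|f^*(z)-f^*(z')|$. ∎

From now on, count the attacker's two outputs among its queries.

**Claim 11.** *An efficient attacker with oracle $f^*$ queries only clean points, except with negligible probability.*

*Proof.* We build a forger. It receives a verification key, picks $(t,i)$ uniformly, and uses that key at vertex $i$ of sample $t$. It samples the labels, the remainders, all Gaussian magnitudes and all other key seeds itself. It asks for one signature, on $M_i(x^t)$.

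The unknown seed is independent of the magnitudes, and it affects the training set only through that key and that signature. So the forger obtains a training set with the correct distribution, up to negligible sampling error.

The forger can evaluate $f^*$ from the training set. It runs the attacker and checks each query for a forgery at $(t,i)$. Such a forgery is a valid signature on a new message. If the attacker makes an unclean query with probability $\rho$, the forger succeeds with probability at least $\rho/(nm)-\operatorname{negl}(d)$. Since $d\le\operatorname{poly}(\lambda)$, unforgeability implies that $\rho$ is negligible. ∎

Now run the attacker against $f$ and against $f^*$, with the same training set and the same coins. In the run against $f^*$, the queries are independent of $i_1,\dots,i_\lambda$.

Fix a clean query $z$ of that run. If $\psi(z)=0$, both models output $0$. Otherwise, by Claim 10(a) and Hoeffding's inequality, the sampled majority test for a given $t$ disagrees with the test $|\mathcal T_t(z)|>m/2$ with probability at most $e^{-0.18\lambda}$.

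Take a union bound over $t$ and over the queries, and apply Claim 11. Except with negligible probability, all queries of that run are clean and $f=f^*$ on all of them. The two runs then coincide, and by Claim 10(b) the attacker loses. This proves Theorem 7. ∎

**Remark.** Subexponentially secure one-way functions give subexponentially secure signatures. The same proof then works with $\lambda=\lceil\log^C d\rceil$ for a large constant $C$. It gives $p=n\operatorname{polylog}(d)$ and $L_0=\operatorname{polylog}(d)$.

## 4 One-Way Functions from Small Smooth Models

We now show that the law cannot be evaded without cryptography. In this section, neither the learner nor its models need to be efficient.

**Theorem 12 (An efficient law of robustness).** *Fix a smooth source, a constant $\varepsilon\in(0,1)$, and a $p$-bit learner that $\varepsilon$-fits. There is a constant $c>0$ such that the following hold for*
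$$L=c\sqrt{\frac{nd}{(p+n)\log d}}.$$

1. *If the source is the Gaussian source, some efficient attacker wins with probability $1-o(1)$.*
2. *If one-way functions do not exist, some efficient attacker wins with probability $1-o(1)$ along an infinite sequence of dimensions.*

**Corollary 13.** *One-way functions exist if and only if some smooth source has an interpolating $p$-bit learner that is computationally $L$-Lipschitz with $L=o\big(\sqrt{nd/((p+n)\log d)}\big)$.*

The corollary follows from Theorem 7 with $\eta<1/3$ and from part 2 of Theorem 12. The proof of Theorem 12 rests on the next lemma. We state it with exact real arithmetic and Gaussian samples, and deal with precision when we apply it.

**Lemma 14 (Reaching a large set from almost everywhere).** *Let $k,u$ be positive integers, $b=k+u+1000$ and $\Lambda=\lceil5\ln b\rceil$. There is a randomized algorithm $\mathsf{Descend}$, using $\operatorname{poly}(b)$ operations and membership queries, with the following guarantee. For every measurable $B\subseteq\mathbb R^k$ with $\Gamma_k(B)\ge1/2$, there is a set $E_B$ with $\Gamma_k(E_B)\le5e^{-u}$ such that, for each $g\notin E_B$, with probability at least $1/2$, $\mathsf{Descend}^B(g)$ outputs a point of $B$ within distance $12\sqrt{u\Lambda}$ of $g$.*

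*Proof.* Put $h=b^{-8}$, $T=\Lambda/h$ and $N=4uT$. Let $W$ be the Markov kernel that takes $z$ to $\sqrt{1-h}\,z+\sqrt h\,\xi$, where $\xi\sim\Gamma_k$. It is reversible with respect to $\Gamma_k$. Let $F$ be the indicator of the complement of $B$, and define
$$G=\frac1T\sum_{j=0}^{T-1}W^jF,\qquad\text{so that}\qquad 0\le G\le1,\qquad WG-G=\frac{W^TF-F}{T}.$$
Evaluating $F$ after a uniformly random number $j\in\{0,\dots,T-1\}$ of steps from $z$ gives a bit with mean $G(z)$. Let $\hat G(z)$ be the average of $9N^2$ such bits, drawn afresh at each use.

The algorithm starts at $z_0=g$. At each step $s=0,\dots,N-1$, it proposes $z'_s=\sqrt{1-h}\,z_s+\sqrt h\,\xi_s$ with a fresh $\xi_s\sim\Gamma_k$. It sets $z_{s+1}=z'_s$ with probability $(\hat G(z_s)-\hat G(z'_s))_+$, and otherwise sets $z_{s+1}=z_s$. It outputs the first of $z_0,\dots,z_N$ that lies in $B$, if there is one.

Write $a(z,z')=\mathbb E(\hat G(z)-\hat G(z'))_+$ for the acceptance probability. Let $A=\{z\notin B:\|z\|\le b^2\}$.

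**Claim 15.** *If $z_0\sim\Gamma_k$, then $\Pr[z_0,\dots,z_N\in A]\le e^{-u}$.*

*Proof.* The estimates are unbiased, so $a(z',z)-a(z,z')=G(z')-G(z)$. By reversibility, one step from $\Gamma_k$ gives a measure whose density with respect to $\Gamma_k$ is
$$1+\int\big(a(z',z)-a(z,z')\big)\,W(z,dz')=1+\frac{W^TF(z)-F(z)}T.\tag{3}$$

Let $z\in A$ and $\beta=(1-h)^{T/2}$, so that $\beta^2\le b^{-5}$. The measure $W^T(z,\cdot)$ is Gaussian with mean $\beta z$ and covariance $(1-\beta^2)I$. Its relative entropy with respect to $\Gamma_k$ is
$$\tfrac12\big(\beta^2\|z\|^2-k\beta^2-k\ln(1-\beta^2)\big)\le\tfrac12\beta^2(b^4+k)\le\tfrac18.$$
Pinsker's inequality gives $W^TF(z)\le1/2+1/4$. Since $F(z)=1$, the density (3) is at most $1-1/(4T)$ on $A$.

Markov kernels preserve inequalities between measures. By induction, the law of $z_s$, restricted to the event $z_0,\dots,z_s\in A$, is at most $(1-1/(4T))^s\,\Gamma_k$. Now take $s=N$. ∎

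**Claim 16.** *Let $\nu$ be the first $s\le N$ with $z_s\notin A$, or $N$ if there is none. From every starting point, $\mathbb E\|z_\nu-z_0\|\le3\sqrt{u\Lambda}$.*

*Proof.* Let $a_s=a(z_s,z'_s)$ and $\delta_s=G(z_s)-G(z'_s)$. The estimate of $\delta_s$ has standard deviation at most $1/(3N)$. Together with Jensen's inequality, this gives $0\le a_s-(\delta_s)_+\le1/(3N)$. Consequently,
$$a_s^2\le(\delta_s)_+^2+\frac2{3N}\le a_s\delta_s+\frac1N.$$
The terms $\mathbb E[a_s\delta_s]=\mathbb E[G(z_s)-G(z_{s+1})]$ telescope to at most $1$. So $\sum_s\mathbb E a_s^2\le2$.

Let $\mathbb E_s$ denote expectation given the history up to $z_s$, and put $e_s=(\mathbb E_sa_s^2)^{1/2}$. By Cauchy–Schwarz,
$$\sum_{s<N}\mathbb E e_s\le\sqrt{2N}.\tag{4}$$
Let $I_s$ indicate that proposal $s$ is accepted. Three more applications of Cauchy–Schwarz give
$$\|\mathbb E_s[I_s\xi_s]\|\le e_s,\qquad \mathbb E_s[I_s\|\xi_s\|^2]\le2k\,e_s,\qquad \mathbb E_sI_s\le e_s.$$
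For the first, take the inner product with an arbitrary unit vector. For the second, use $\mathbb E\|\xi_s\|^4=k^2+2k\le4k^2$.

Now decompose the displacement as
$$z_\nu-z_0=\sqrt h\sum_{s<\nu}\mathbb E_s[I_s\xi_s]+\sqrt h\sum_{s<\nu}\big(I_s\xi_s-\mathbb E_s[I_s\xi_s]\big)-(1-\sqrt{1-h})\sum_{s<\nu}I_sz_s.$$
The middle sum is a stopped martingale, so its increments are orthogonal. In the last sum, $\|z_s\|\le b^2$ and $1-\sqrt{1-h}\le h$. By (4),
$$\mathbb E\|z_\nu-z_0\|\le\sqrt{2hN}+\big(2kh\sqrt{2N}\big)^{1/2}+b^2h\sqrt{2N}.$$
Here $\sqrt{2hN}=\sqrt{8u\Lambda}\le b$, and hence $h\sqrt{2N}\le b^{-3}$. The total is at most $\sqrt{8u\Lambda}+3/b\le3\sqrt{u\Lambda}$. ∎

Let $E_B$ contain the points of norm above $b^2/2$, and the points from which the walk stays in $A$ throughout with probability above $1/4$. The first set has measure at most $e^{-u}$ by Gaussian concentration, since $b^2/2\ge\sqrt k+\sqrt{2u}$. The second has measure at most $4e^{-u}$ by Claim 15 and Markov's inequality.

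Start at $g\notin E_B$. By Claim 16 and Markov's inequality, with probability at least $1/2$ we have both $z_\nu\notin A$ and $\|z_\nu-g\|\le12\sqrt{u\Lambda}\le b^2/2$. Then $\|z_\nu\|\le b^2$, so $z_\nu\in B$, and $z_\nu$ is the output. This proves Lemma 14. ∎

*Proof (of Theorem 12).* Suppose first that the attacker also receives the Gaussian vectors $g^t$ for which $x^t=\Phi(\bar g^t)$. We remove this assumption afterwards.

*The attack.* We may assume $\varepsilon$ is rational. Set $\theta=\varepsilon/32$ and $u=\lceil2(p+n)/(\theta n)\rceil+3$, and write $H_w(g)=f_w(\Phi(\bar g))$. For the learned $w$, the attacker can evaluate $H_w$ with one query.

For every $t$ and every multiple $r$ of $\theta$ in $[-2,2]$, the attacker runs $\mathsf{Descend}$ from $g^t$ on each of the sets $\{H_w\le r\}$ and $\{H_w\ge r\}$. It repeats each run $d$ times. Each output $z$ gives a candidate pair $(x^t,\Phi(\bar z))$. The attacker returns the pair of distinct points with the largest slope.

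*Few training points are exceptional.* For each $w$, let $\mu_w$ be a median of $H_w$ under $\Gamma_k$. Let $r_w^+$ and $r_w^-$ be $\mu_w$ rounded up and down to multiples of $\theta$. The sets $B_w^+=\{H_w\le r_w^+\}$ and $B_w^-=\{H_w\ge r_w^-\}$ both have measure at least $1/2$.

Let $E_w$ be the union of their exceptional sets from Lemma 14. Then $\Gamma_k(E_w)\le10e^{-u}\le e^{-2(p+n)/(\theta n)}$. A union bound over $w$ and over subsets of $[n]$ gives
$$\Pr\big[\exists w:\ g^t\in E_w\text{ for at least }\theta n\text{ indices }t\big]\le2^{p+n}e^{-2(p+n)}\le2^{-n}.\tag{5}$$

*Many training points are far from the median.* With probability $1-o(1)$, the learned model has training error at most $1-\varepsilon$, and the squared average of the labels is at most $\varepsilon/2$. The constant predictor $\mu_w$ then has error at least $1-\varepsilon/2$. For $y,\mu,a\in[-1,1]$ we have $(y-\mu)^2-(y-a)^2\le4|a-\mu|$. It follows that
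$$\frac1n\sum_t|f_w(x^t)-\mu_w|\ge\varepsilon/8=4\theta.$$
Each term is at most $2$, so at least $\theta n$ terms are at least $2\theta$. By (5), except with probability $2^{-n}$, one of these indices $t$ also has $g^t\notin E_w$.

Suppose $f_w(x^t)\ge\mu_w+2\theta$; the other case is symmetric. With probability at least $1-2^{-d}$, some run returns $z\in B_w^+$ within distance $12\sqrt{u\Lambda}$ of $g^t$. For this $z$ and large $d$,
$$f_w(x^t)-f_w(\Phi(\bar z))\ge\theta,\qquad\|x^t-\Phi(\bar z)\|\le13\sqrt{u\Lambda/d}.$$
Since $u=O((p+n)/n)$ and $\Lambda=O(\log d)$, the slope exceeds $L$ when $c$ is small enough.

*Recovering the Gaussian vectors.* For the Gaussian source, $x^t$ determines $\bar g^t$. The attacker draws a replacement for $g^t$ from $\Gamma_k$ conditioned on that cell.

For a general source, fix a polynomial-time sampler $\omega\mapsto\bar g(\omega)$ whose output is within statistical distance $2^{-d}$ of $\bar g$. If one-way functions do not exist, apply Fact 19 to $\omega\mapsto\Phi(\bar g(\omega))$ with error $1/(nd)$. The attacker inverts each $x^t$, obtains a cell, and samples from $\Gamma_k$ conditioned on it.

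In both cases, the samples and the replacements are jointly within statistical distance $o(1)$ of $(x^t,g^t)_{t\le n}$. In the second case, this holds for infinitely many $d$. The learner sees $g^t$ only through $x^t$, so the winning probability changes by $o(1)$.

*Precision.* The function $H_w$ depends only on the cell of its argument. Every point at which it is evaluated is a starting point or arises from a Gaussian step of variance at least $h$ in each coordinate. Except with probability $o(1)$, no coordinate of any of these polynomially many points is within $2^{-2d}$ of a cell boundary. Sampling and computing with polynomially many bits therefore reproduces the same queries and the same output, except with probability $o(1)$. So the attacker can be implemented by circuits of polynomial size. ∎

## 5 Conclusion

Against unbounded attackers, isoperimetry alone forces smooth interpolators to have about $nd$ parameters. Against efficient attackers with query access, it also matters whether the generator of the data can be inverted. If it can, the law holds up to a logarithmic factor. If one-way functions exist, there is a generator for which almost the entire factor $d$ can be saved.

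Two questions remain open.

- An attacker who reads the parameters in Construction 6 can corrupt the sampled blocks. Can the law be evaded by a model whose parameters are public, perhaps through obfuscation?
- Do generators trained on natural data allow any such saving, or can they always be inverted well enough for the attack of Section 4?

## Appendix A: Standard Tools

**Fact 17 (One-time signatures; Rompel, 1990).** If one-way functions exist, there are deterministic polynomial-time algorithms $(\mathsf{KGen},\mathsf{Sign},\mathsf{Verify})$ with the following properties.

- $\mathsf{KGen}$ maps a $\lambda$-bit seed to a key pair. Verification keys have a fixed length $\operatorname{poly}(\lambda)$.
- Messages of any polynomial length can be signed. The signature length depends only on $\lambda$ and the message length. Honest signatures always verify.
- Let the seed be uniform. A polynomial-size circuit that sees the verification key and a signature on one message of its choice has negligible probability of producing a valid signature on another message.

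The short seed and deterministic signing are obtained in the usual way, by making all coins pseudorandom (Håstad et al., 1999; Goldreich, Goldwasser and Micali, 1986).

**Fact 18 (Expanders; Gabber and Galil, 1981).** There is a constant $\Delta$ such that, for every square $m$, one can construct in time $\operatorname{poly}(m)$ a $\Delta$-regular multigraph on $[m]$ in which any two sets of at least $m/10$ vertices are joined by an edge.

To obtain this form, take a constant power of the Margulis–Gabber–Galil graph whose nontrivial normalized eigenvalues are below $1/10$ in absolute value. Then apply the expander mixing lemma.

**Fact 19 (Distributional inversion; Impagliazzo and Luby, 1989).** Suppose one-way functions do not exist. Let $\Psi_d$ be a polynomial-time function of a uniform string $\omega$ of length $\operatorname{poly}(d)$, and let $q$ be a polynomial. There are randomized polynomial-size circuits $\mathsf{Inv}$ such that, for infinitely many $d$, the pairs $(\omega,\Psi_d(\omega))$ and $(\mathsf{Inv}(\Psi_d(\omega)),\Psi_d(\omega))$ are within statistical distance $1/q(d)$.
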